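# Fitted Policy Iteration without Crossing Dimension or Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study batch reinforcement learning in discounted Markovian Decision Problems when the data form one trajectory of a fixed behaviour policy. Antos, Szepesvári and Munos proved a PAC bound for value-iteration based fitted policy iteration, assuming exponential mixing and a function set of finite VC-crossing dimension. They asked whether the latter condition is necessary. We show that it is necessary for their algorithm, which can fail at arbitrarily large sample sizes on a set of pseudo-dimension at most 11. The condition can be dropped once a tiny random offset is added to each action before the greedy step. We also drop mixing: for any function set of finite pseudo-dimension, the returned policy is near-optimal along the trajectory and where it ends, even if the chain is not ergodic. For a guarantee that is uniform over the state space, the mixing time costs only an additive term. For a fixed discount factor, the sample complexity of the uniform guarantee is minimax optimal up to logarithms.**

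## I. Introduction

We consider the problem of learning a controller from one finite trajectory, recorded while a fixed policy was in charge of the system. A standard method is fitted policy iteration, in which each policy is evaluated by repeated regression on the same data.

Antos, Szepesvári and Munos [1] showed that this method needs only polynomially many samples. Besides smooth dynamics and a nearly invariant function set of finite pseudo-dimension, their theorem requires a finite *VC-crossing dimension* and a stationary, exponentially β-mixing trajectory. This paper determines the role of these last two conditions.

First, we answer the open question of [1, Section V-B]. The sample size needed by the original algorithm grows linearly with the crossing dimension, even when all other parameters are constants. Perturbing each greedy step by one random number per action removes this dependence.

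Second, we show that a trajectory covers whatever any policy can reach from it, however slowly it mixes. This gives $N^{-1/2}$ performance bounds for general nonlinear function sets, with no mixing assumption and with a sample size linear in the pseudo-dimension.

Third, for the uniform criterion of [1], a fixed discount factor and an invariant function set, the sample complexity is
$$\tilde\Theta\Big(\frac{CLd}{\pi_0\epsilon^2}+C\tau\Big).$$
Here $C$ is the smoothness constant of [1], $L$ the number of actions, $d$ the pseudo-dimension, $\pi_0$ the smallest action probability and $\tau$ the mixing time.

Section II fixes the notation and Section III gives the algorithm. The two main theorems are stated and proved in Section IV. Section V treats other conditions, lower bounds and related work, and Section VI concludes.

## II. Notation

*Assumption 1 (MDP Regularity):* The state space $\mathcal X$ is a Borel subset of a Euclidean space, and $\mathcal A=\{1,\dots,L\}$ with $L\ge2$. The random rewards are bounded in absolute value by $R_{\max}$.

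Let $P$ be the transition kernel, $r$ the mean reward and $\gamma\in(0,1)$ the discount factor. Put $H=1/(1-\gamma)$ and fix $B\ge HR_{\max}$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ are defined as usual and are bounded by $B$. For a deterministic policy $\pi$,
$$(T^\pi Q)(x,a)=r(x,a)+\gamma\int Q(y,\pi(y))\,P(dy|x,a).$$
The policy $\mathrm{greedy}(Q)$ picks the smallest action that maximizes $Q(x,\cdot)$.

For bounded nonnegative $h$ on $\mathcal X$ and $u$ on $\mathcal X\times\mathcal A$, define
$$(Uh)(x)=\max_a\int h(y)P(dy|x,a),\qquad W_0u=\max_a u(\cdot,a),\qquad W_nu=U^nW_0u .$$
Thus $W_nu(x)$ is the largest expected value of $u$ that a policy started at $x$ can obtain at time $n$. By backward induction, one deterministic Markov policy attains it for all $x$. These operators are monotone and sublinear, and $(W_nu)^2\le W_n(u^2)$.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. As in [1], function sets are permissible, so that the suprema and selections below are measurable.

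## III. Algorithm

A stationary behaviour policy $\pi_b$ generates $(X_t,A_t,R_t)_{t\ge0}$. Write $Z_t=(X_t,A_t)$. The data are the transitions $(X_t,A_t,R_t,X_{t+1})$ for $1\le t\le N$.

Let $\mathcal F$ be a set of functions on $\mathcal X$, and regard the elements of $\mathcal F^L$ as functions on $\mathcal X\times\mathcal A$. The policy $\pi_k$ is evaluated by the trajectory-based approximate value iteration (TBAVI) of [1]. It sets $Q_k^0=0$ and
$$Q_k^m\in\operatorname*{argmin}_{f\in\mathcal F^L}\sum_{t=1}^N\Big(f(Z_t)-R_t-\gamma Q_k^{m-1}\big(X_{t+1},\pi_k(X_{t+1})\big)\Big)^2 .\tag{1}$$
For our upper bounds, a minimizer up to an additive $B^2$ is enough. We omit the weights $1/\pi_b(A_t|X_t)$, which [1] describes as optional.

```
DitheredFPI(data, K, M, λ, π_1)
for k = 1 to K do
    Q_k ← Q_k^M, computed by (1)
    draw ξ_k uniformly from [0,λ]^L, independently of all else
    π_{k+1} ← greedy(Q_k + ξ_k)    // ξ_k(a) is added to Q_k(·,a)
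end for
return π̂ = π_{K+1}
```
Fig. 1. Fitted policy iteration with dithering.

For $\lambda=0$ this is the algorithm of [1]. Its difficulty lies in near-ties. The pseudo-dimension does not restrict the sign pattern of a very small difference $Q_k(\cdot,1)-Q_k(\cdot,2)$, so the greedy policy can memorize the data. A fresh offset erases this pattern.

## IV. Main Result

*Assumption 2 (Sample Path):* We have $\pi_b(a|x)\ge\pi_0>0$ for all $x,a$, and $\nu$ is an invariant distribution of the chain $(X_t)$.

The chain need not be irreducible or aperiodic. Let $\mu(dx,a)=\nu(dx)\pi_b(a|x)$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm.

*Definition 1:* As in [1], $C$ is the smallest constant with $P(\cdot|x,a)\le C\nu$ for all $x,a$. We put $\kappa=C/\pi_0$. Let $\bar C$ be the smallest constant such that every policy started from $\nu$ has state distribution at most $\bar C\nu$ at all times. Then $1\le\bar C\le C$. The mixing time $\tau\le\infty$ is the first $t\ge1$ at which the law of $X_t$ is within total variation $1/4$ of $\nu$ from every initial state.

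*Assumption 3 (Capacity):* The functions in $\mathcal F$ are bounded by $B$, and $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$.

The VC-crossing dimension is the VC-dimension of the sets $\{f\ge f'\}$ with $f,f'\in\mathcal F$. Let $d_\times\in[1,\infty]$ be an upper bound on it.

*Definition 2:* Let $\Pi_\lambda=\{\mathrm{greedy}(Q+\xi):Q\in\mathcal F^L,\ \xi\in[0,\lambda]^L\}$. The invariance error is
$$\epsilon_{\mathcal F}=\sup_{\pi\in\Pi_\lambda}\ \sup_{Q\in\mathcal F^L}\ \inf_{f\in\mathcal F^L}\|f-T^\pi Q\|_\mu .$$

The policy set used in [1] is $\Pi_0$. It equals $\Pi_\lambda$ if $\mathcal F$ is closed under $f\mapsto(f+c)/2$ for $c\in[0,\lambda]$. The function sets built in [1] for Lipschitz MDPs are nearly invariant for all policies. Section V-B gives two variants that use only $\Pi_0$, for any $\mathcal F$.

***Theorem 1:*** Let Assumptions 1–3 hold, let $C<\infty$, and let $X_0$ and $\pi_1$ be arbitrary. Let $N\ge2$, $\delta\in(0,1)$ and $K,M\ge1+H\log N$. Put $\Lambda=\log(CLKN/\delta)$, and take either
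$$\lambda=B/N,\quad D=Ld\Lambda\qquad\text{or}\qquad\lambda=0,\quad D=(Ld+L^2d_\times)\Lambda .$$
Write $\ell=V^*-V^{\hat\pi}$ and $\epsilon_N=B\sqrt{D/N}$.

(a) With probability at least $1-\delta$,
$$\frac1N\sum_{t=1}^N\ell(X_t)\lesssim H^3\sqrt\kappa\,\big(\epsilon_N+\sqrt C\epsilon_{\mathcal F}\big).$$

(b) If $X_0\sim\nu$ and $\delta=1/N$, then at the first state after the data,
$$\mathbb E\,\ell(X_{N+2})\lesssim H^4\sqrt{C\kappa\log N}\,\big(\epsilon_N+\sqrt C\epsilon_{\mathcal F}\big).$$

(c) There is an absolute constant $c_1$ such that, if $N\ge c_1C\tau\Lambda^2$, then with probability at least $1-\delta$,
$$\|Q^*-Q^{\hat\pi}\|_\infty\lesssim H^3\sqrt\kappa\,(\epsilon_N+\epsilon_{\mathcal F}).$$

Parts (a) and (b) assume no mixing. With $\lambda=B/N$, no part involves the crossing dimension.

Part (c) strengthens the first claim of [1, Theorem 1]. That claim is printed for $V^*-V^{\hat\pi}$, but its proof bounds $Q^*-Q^{\hat\pi}$, as we do. If $\beta_m$ are the β-mixing coefficients, the law of $X_{m+1}$ is within $C\beta_m$ of $\nu$ from any start. Hence β-mixing at any rate gives $\tau<\infty$.

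The next theorem shows that $d_\times$ cannot be omitted when $\lambda=0$.

***Theorem 2:*** There are absolute constants $c_0,N_0$ with the following property. For all $N\ge N_0$, $M\ge6$ and $\epsilon'>0$, there are a finite MDP with $L=2$, $\gamma=1/4$, $R_{\max}=1$, a behaviour policy, and a set $\mathcal F$ bounded by $B=2$, such that:

1. $C,\ 1/\pi_0,\ \tau\le c_0$, and one can take $d=11$ and $d_\times=2N+9$.
2. For every policy $\pi$ and every $Q\in\mathcal F^L$, the function $T^\pi Q$ is within $\epsilon'$ of $\mathcal F^L$ in supremum norm.
3. If $X_0\sim\nu$, $\lambda=0$ and $\pi_1=\mathrm{greedy}(0)$, then with probability at least $1/2$ we have $\|Q^*-Q^{\hat\pi}\|_\infty\ge1/c_0$ for every $K\ge2$.

On this event all regressions have unique minimizers. The statement holds with or without the weights of [1].

### A. Bounds on the Error of the Fitting Procedure

Until the end of Section IV-C, let $X_0\sim\nu$ and $\delta'=\delta/(10C)$.

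We use Haussler's bound [3, Corollary 3]. For any probability measure, an $\alpha$-separated subset in $L^1$ of a $[0,1]$-valued class of pseudo-dimension at most $d$ has at most $e(d+1)(2e/\alpha)^d$ elements.

The first lemma replaces $\mathcal F$ by a fixed finite set. That this is possible for sequences with bounded conditional densities is known from smoothed online learning [4]. We give a direct proof.

*Lemma 3:* Let $\mathcal F$ satisfy Assumption 3, let $0<\eta\le B$, and put $J=\lceil2Cn\rceil$. There are a nonrandom set $\tilde{\mathcal F}\subset\mathcal F$ and a map $f\mapsto\tilde f\in\tilde{\mathcal F}$ with
$$\log|\tilde{\mathcal F}|\lesssim d\log(JB/\eta),\qquad\int|f-\tilde f|\,d\nu\le\frac\eta{2J}.$$
Consider at most $n$ random points, each with conditional law at most $C\nu$ given the earlier ones. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies $|f-\tilde f|\le\eta$ at all but $O(d\log(JB/\eta)+\log(1/\delta'))$ of the points.

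*Proof:* Take a maximal $\eta/(2J)$-separated set in $L^1(\nu)$. Each set $E_f=\{|f-\tilde f|>\eta\}$ has $\nu$-measure at most $1/(2J)$. Apply Sauer's lemma to the sets $\{f>g+\eta\}$ and $\{f<g-\eta\}$ for each fixed $g\in\tilde{\mathcal F}$. It shows that the sets $E_f$ cut out at most $T=|\tilde{\mathcal F}|(J+1)^{2d}$ index sets from any $J$ points.

For $k\le n$, let $\theta_k$ be the probability that $k$ independent $\nu$-points lie in a common $E_f$. If they do, then $J-k$ further independent points all miss this set with probability at least $1/2$. By symmetry, each $k$-subset of the $J$ indices is therefore cut out with probability at least $\theta_k/2$. Hence $\theta_k\le2T/\binom Jk$.

The joint law of any $k$ of the given points is at most $C^k\nu^{\otimes k}$. So the probability that some $E_f$ contains $k$ of them is at most
$$\binom nkC^k\theta_k\le2T(Cn/J)^k\le2T\,2^{-k}.$$
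Take $k=\lceil\log_2(2T/\delta')\rceil$. If this exceeds $n$, there is nothing to prove. ∎

For $k,m\ge2$, call $(f,Q,\pi)=(Q_k^m,Q_k^{m-1},\pi_k)$ a *step* of the algorithm. Its error is $e=e_k^m=f-T^\pi Q$. We write $Q_\pi(x)=Q(x,\pi(x))$.

*Lemma 4:* There is a set $\mathcal T$ of triples, depending only on the offsets, with $\log|\mathcal T|\lesssim D$ and the following property. With probability at least $1-3\delta'$, every step has a surrogate $(\tilde f,\tilde Q,\tilde\pi)\in\mathcal T$ such that
$$\Delta=\max_a|f-\tilde f|(\cdot,a)+|Q_\pi-\tilde Q_{\tilde\pi}|$$
satisfies
$$\sum_{t=1}^{N+1}\Delta(X_t)\lesssim BD,\qquad C\int\Delta\,d\nu\lesssim\frac{BD}N.\tag{2}$$
Consequently $\tilde e=\tilde f-T^{\tilde\pi}\tilde Q$ satisfies, for all $n\ge0$,
$$\sum_{t=1}^NW_n|e-\tilde e|(X_t)\lesssim BD,\qquad\|e-\tilde e\|_\mu\lesssim\epsilon_N.\tag{3}$$

*Proof:* Apply Lemma 3 to $X_1,\dots,X_{N+1}$ with
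$$\eta=\frac{\delta'B}{2CL^2KN(N+1)},$$
and define $\tilde f$ and $\tilde Q$ componentwise. To obtain (2), it remains to find $\tilde\pi$ that differs from $\pi$ at $O(D)$ sample points and on a set of $\nu$-measure $O(D/(CN))$.

Suppose $\lambda=B/N$. Put $\tilde\pi_{k+1}=\mathrm{greedy}(\tilde Q_k+\xi_k)$. Given the offsets, there are at most $K|\tilde{\mathcal F}|^L$ such policies. Let $\mathcal N_k$ be the set of states at which two coordinates of $Q_k+\xi_k$ are within $2\eta$ of each other.

The offset $\xi_k$ is independent of the data and of $Q_k$. Given these, a fixed state lies in $\mathcal N_k$ with probability at most
$$2L^2\eta/\lambda=\frac{\delta'}{CK(N+1)}.$$
By a union bound and Markov's inequality, with probability at least $1-2\delta'$ no $\mathcal N_k$ contains a sample point and every $\nu(\mathcal N_k)$ is at most $1/(CN)$. The policies $\pi_{k+1}$ and $\tilde\pi_{k+1}$ agree outside $\mathcal N_k$ and the $L$ sets $E_{Q_k(\cdot,a)}$, as required.

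Suppose $\lambda=0$. The greedy action is a fixed function of at most $L^2$ indicators $\mathbb I\{Q_k(\cdot,a)\ge Q_k(\cdot,a')\}$. Apply Lemma 3 to the class of such indicators, with bound $1$, tolerance $1/2$ and dimension $d_\times$. Define $\tilde\pi$ by the same function of the approximating indicators, using action 1 when no action wins all comparisons. This policy has the required properties, and it ranges over $e^{O(D)}$ possibilities.

For (3), note that (2) gives $\|U\Delta\|_\infty\lesssim BD/N$. Also $W_0|e-\tilde e|\le\Delta+U\Delta$. This proves the first bound for every $n$, and it shows that $\int|e-\tilde e|\,d\mu\lesssim BD/N$. The second bound follows because $|e-\tilde e|\le4B$. ∎

*Lemma 5 (PAC-bound for TBAVI):* Suppose $CD\le N$. With probability at least $1-6\delta'$, every step satisfies (2), (3) and
$$\sum_{t=1}^N\tilde e^2(Z_t)\lesssim\Phi:=B^2D+NC\epsilon_{\mathcal F}^2.\tag{4}$$
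If also $N\ge c_1C\tau\Lambda^2$, then with probability at least $1-8\delta'$ every step satisfies $\|e\|_\mu\lesssim\epsilon_N+\epsilon_{\mathcal F}$.

*Proof:* The concentration bounds below are applied conditionally on the offsets. This fixes $\mathcal T$ and does not change the law of the trajectory.

For each triple in $\mathcal T$, fix $h\in\mathcal F^L$ that minimizes $\|h-T^{\tilde\pi}\tilde Q\|_\mu$ up to $B/N$, and put $b=h-T^{\tilde\pi}\tilde Q$. For the surrogate of a step we have $\|T^\pi Q-T^{\tilde\pi}\tilde Q\|_\infty\lesssim BD/N$. Therefore
$$\|b\|_\mu\le\epsilon_{\mathcal F}+O(BD/N).\tag{5}$$

Let $\zeta_t=R_t+\gamma\tilde Q_{\tilde\pi}(X_{t+1})-(T^{\tilde\pi}\tilde Q)(Z_t)$. Compare $f$ with $h$ in (1), and pass to the surrogate by (2). This gives
$$\sum_t(\tilde e(Z_t)-\zeta_t)^2\le\sum_t(b(Z_t)-\zeta_t)^2+O(B^2D).$$
For a fixed triple, $\zeta_t$ has mean zero given the history up to $Z_t$, and it lies in an interval of length $2B$. Put $\varphi=\tilde e-b$. By Hoeffding's lemma, $\exp\sum_t\big(s\zeta_t\varphi(Z_t)-s^2B^2\varphi^2(Z_t)/2\big)$ has mean at most one. Take $s=1/(4B^2)$ and a union bound over $\mathcal T$. With probability at least $1-\delta'$,
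$$2\sum_t\zeta_t\varphi(Z_t)\le\tfrac14\sum_t\varphi^2(Z_t)+O(B^2D).$$
Since $\varphi^2\le2\tilde e^2+2b^2$, the last two displays give
$$\sum_t\tilde e^2(Z_t)\le3\sum_tb^2(Z_t)+O(B^2D).\tag{6}$$

Let $p(y|z)\in[0,C]$ be a jointly measurable density of $P(\cdot|z)$ with respect to $\nu$. Put $p_t=p(\cdot|Z_{t-1})$ and $\bar p=\frac1N\sum_{t=1}^Np_t$. Given $Z_0,\dots,Z_{t-1}$, the pair $Z_t$ has law $p_t\,d\mu$.

A $[0,1]$-valued variable $v$ satisfies $\mathbb Ee^v\le e^{2\mathbb Ev}$ and $\mathbb Ee^{-v}\le e^{-\mathbb Ev/2}$. Apply these inequalities conditionally at each time. For any fixed family of $e^{O(D)}$ functions $\phi$ with values in $[0,4B^2]$, we get with probability at least $1-2\delta'$
$$\sum_t\phi(Z_t)\le2N\!\int\!\bar p\phi\,d\mu+O(B^2D),\qquad N\!\int\!\bar p\phi\,d\mu\le2\sum_t\phi(Z_t)+O(B^2D).\tag{7}$$
We use the family of all $b^2$ and $\tilde e^2$. Since $\bar p\le C$ and $CD\le N$, (5)–(7) imply (4).

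For the second claim, put $\delta''=\delta'/(CN)$ and $s=1+\tau\lceil\log_2(N/\delta'')\rceil$. After $j\tau$ steps the state is within total variation $2^{-j}$ of $\nu$. As in the blocking method [5], split $Z_0,\dots,Z_{N-1}$ into residue classes modulo $s$. The total variation distances of these classes from independent $\mu$-samples sum to at most $\delta''$.

For $\nu$-almost every $y$, invariance of $\nu$ shows that $p(y|Z)$ has mean one when $Z\sim\mu$. Each class has at least $N/(2s)$ terms. Chernoff's bound gives
$$\mathbb P\big(|\bar p(y)-1|>\tfrac12\big)\le\delta''+2s\,e^{-N/(24Cs)}\le2\delta''$$
if $c_1$ is large enough. By Fubini's theorem and Markov's inequality, $\nu\{|\bar p-1|>1/2\}\le1/(CN)$ with probability at least $1-2\delta'$. On this event, for every $\phi$ with values in $[0,4B^2]$,
$$\int\bar p\phi\,d\mu\le\tfrac32\int\phi\,d\mu+\frac{4B^2}N,\qquad\int\phi\,d\mu\le2\int\bar p\phi\,d\mu+\frac{4B^2}N.\tag{8}$$
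Now (5)–(8) give $\|\tilde e\|_\mu\lesssim\epsilon_{\mathcal F}+\epsilon_N$, and (3) finishes the proof. ∎

### B. Propagation of Errors

The next lemma is a pointwise form of the usual analysis of approximate policy iteration [6], [1].

*Lemma 6:* Let $i=(k,m,j)$ range over $2\le k\le K$, $2\le m\le M$ and $j\ge0$. Put $e_i=e_k^m$, $n_i=K-k+M-m+j$ and $\alpha_i=2\gamma^{n_i}$. Then
$$\ell\le\sum_i\alpha_iW_{n_i}|e_i|+\frac{7H^2B}N,\qquad\sum_i\alpha_i\le2H^3,\qquad\sum_i\alpha_i(n_i+1)^2\lesssim H^5.$$

*Proof:* Put $G_k=2W_0|Q_k-Q^{\pi_k}|+\lambda$. Unrolling $Q_k^m=e_k^m+T^{\pi_k}Q_k^{m-1}$ down to $m=2$ gives
$$G_k\le2\sum_{m=2}^M\gamma^{M-m}W_{M-m}|e_k^m|+4B\gamma^{M-1}+\lambda.$$
The greedy step ensures that $Q^{\pi_k}(x,a)-Q^{\pi_k}(x,\pi_{k+1}(x))\le G_k(x)$ for all $a$. Taking $a=\pi_k(x)$ and iterating along $\pi_{k+1}$ yields
$$V^{\pi_k}-V^{\pi_{k+1}}\le\sum_{j\ge0}\gamma^jU^jG_k.$$

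Let $\ell_k=V^*-V^{\pi_k}$. At a state $x$, let $a^*$ be an optimal action and let $a'=\pi_{k+1}(x)$. Then
$$\ell_{k+1}(x)=(Q^*-Q^{\pi_k})(x,a^*)+\big[Q^{\pi_k}(x,a^*)-Q^{\pi_k}(x,a')\big]+(Q^{\pi_k}-Q^{\pi_{k+1}})(x,a').$$
Hence $\ell_{k+1}\le\gamma U\ell_k+\sum_{j\ge0}\gamma^jU^jG_k$. Iterate from $\ell_2\le2B$, and use $\gamma^{K-1},\gamma^{M-1}\le1/N$ and $\lambda\le B/N$.

At most $\binom{n+2}2$ indices have $n_i=n$, which gives the bounds on the two sums. ∎

Lemma 5 controls errors at the visited pairs, while Lemma 6 needs them wherever other policies can go. The following lemma connects the two without mixing.

*Lemma 7 (Self-coverage):* Let $X_0\sim\nu$, and let $\kappa$ be any finite number with $\kappa\ge\bar C/\pi_0$. Fix $u:\mathcal X\times\mathcal A\to[0,1]$, $n\ge0$ and $z>0$. With probability at least $1-e^{-z}$,
$$\sum_{t=1}^NW_nu(X_t)\le24\kappa\Big(\sum_{t=1}^Nu(Z_t)+(n+1)^2z\Big).$$

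The proof uses Berger's power inequality [7]. For a bounded operator $\mathsf A$ on a complex Hilbert space, the numerical radius $w(\mathsf A)=\sup_{\|g\|=1}|\langle\mathsf Ag,g\rangle|$ satisfies $w(\mathsf A^N)\le w(\mathsf A)^N$.

*Proof:* Put $\sigma=(n+1)^{-2}$, $\sigma'=\sigma/(24\kappa)$ and $\psi(x,a)=\sigma'W_nu(x)-\sigma u(x,a)$. On complex $L^2(\nu)$, define
$$(\mathsf Ag)(x)=\mathbb E\big[e^{\psi(Z_1)}g(X_2)\mid X_1=x\big].$$
This operator is bounded because $\nu$ is invariant, and
$$\mathbb E\exp\sum_{t=1}^N\psi(Z_t)=\langle\mathsf A^N\mathbf 1,\mathbf 1\rangle.$$
By the power inequality and Markov's inequality, it suffices to prove $w(\mathsf A)\le1$. Since $|\langle\mathsf Ag,g\rangle|\le\langle\mathsf A|g|,|g|\rangle$, we need only consider $g\ge0$.

Write $g_t=g(X_t)$, $\mathcal D=\mathbb E(g_1-g_2)^2$ and $I=\mathbb E[g_1^2u(Z_1)]$. Let $(Y_j,A'_j)$ follow the policy that attains $W_nu$, starting from $Y_0\sim\nu$. The law of each $(Y_j,A'_j,Y_{j+1})$ is at most $\kappa$ times the law of $(X_1,A_1,X_2)$. By Minkowski's inequality, $\mathbb E(g(Y_n)-g(Y_0))^2\le n^2\kappa\mathcal D$. Since $g(Y_0)^2\le2g(Y_n)^2+2(g(Y_n)-g(Y_0))^2$, we obtain
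$$\int g^2\,W_nu\,d\nu=\mathbb E\big[g(Y_0)^2u(Y_n,A'_n)\big]\le2\kappa I+2n^2\kappa\mathcal D.\tag{9}$$

For $p,q\in[0,1]$ we have $e^{p-q}-1\le(e^p-1)+(e^{-q}-1)\le2p-q/2$. Moreover,
$$\tfrac12\big(g_1^2-(g_1-g_2)^2\big)\le g_1g_2\le\tfrac12\big(3g_1^2+(g_1-g_2)^2\big),$$
and $\mathbb Eg_1g_2=\|g\|^2-\mathcal D/2$ by stationarity. Together with (9), these facts give
$$\begin{aligned}\langle\mathsf Ag,g\rangle-\|g\|^2&\le-\frac{\mathcal D}2+\sigma'\Big(3\int g^2W_nu\,d\nu+\mathcal D\Big)-\frac\sigma4(I-\mathcal D)\\&\le\Big(6\kappa\sigma'-\frac\sigma4\Big)I+\Big(\frac{\sigma(n^2+1)}4+\sigma'-\frac12\Big)\mathcal D\ \le\ 0 .\qquad∎\end{aligned}$$

### C. Proof of the Main Result

*Proof of Theorem 1:* We may assume $H^6\kappa D\le N$, since otherwise all three bounds follow from $\ell\le2B$. From any $X_0$, the law of $X_1$ is at most $C\nu$. For (a) and (c) it therefore suffices to treat the stationary case with failure probability $\delta/C=10\delta'$.

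(a) Put $\theta=\sqrt{\kappa\Phi/N}$. Conditionally on the offsets, apply Lemma 7 for every triple in $\mathcal T$ and every $n\le N$ to the two functions
$$u=\frac{|\tilde e|\,\mathbb I\{|\tilde e|>\theta\}}{2B},\qquad u=\frac{\tilde e^2}{4B^2}.$$
With $z=O(D)$, all these inequalities hold with probability at least $1-\delta'$. For $n>N$ they hold trivially.

Use the first function, together with $|\tilde e|\,\mathbb I\{|\tilde e|>\theta\}\le\tilde e^2/\theta$, (3) and (4). For every step and every $n$,
$$\frac1N\sum_tW_n|e|(X_t)\lesssim\theta+\frac{\kappa\Phi}{N\theta}+(n+1)^2\frac{\kappa BD}N\lesssim\theta+(n+1)^2\frac{\kappa BD}N.\tag{10}$$
Lemma 6 now bounds the average loss by $O(H^3\theta+H^5\kappa BD/N)$. The first term dominates because $H^6\kappa D\le N$.

(b) Work on the same event. The second function, (3), (4) and $e^2\le2\tilde e^2+8B|e-\tilde e|$ give
$$\sum_tW_n(e^2)(X_t)\lesssim(n+1)^2\kappa\Phi.$$
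By Lemma 6 and the Cauchy–Schwarz inequality,
$$U(\ell^2)\lesssim H^3\sum_i\alpha_iW_{n_i+1}(e_i^2)+H^4B^2/N^2.$$
Thus $\sum_{t=1}^NU(\ell^2)(X_t)\lesssim H^8\kappa\Phi$ on this event. The complementary event has probability at most $1/N$, and there the sum is at most $4NB^2$.

Put $v=C+\sum_{t=2}^{N+1}p_t$. Since $\int p_{t+1}\ell^2d\nu\le U(\ell^2)(X_t)$, we conclude that
$$\mathbb E\int v\,\ell^2d\nu\lesssim H^8\kappa\Phi.$$

Fix $y$, and let $q_j=p_{j+2}(y)/\big(C+\sum_{t=2}^{j+1}p_t(y)\big)\in[0,1]$. By stationarity, $\mathbb Eq_j$ is nonincreasing in $j$. By telescoping,
$$\sum_{j=0}^Nq_j\le2\sum_{j=0}^N\log(1+q_j)\le2\log(N+2).$$
Hence $\mathbb E[p_{N+2}(y)/v(y)]=\mathbb Eq_N\lesssim(\log N)/N$.

Given the data, the offsets and $A_{N+1}$, the state $X_{N+2}$ has density $p_{N+2}\le C$. Therefore
$$\mathbb E\,\ell(X_{N+2})\le\Big(\mathbb E\int\frac{Cp_{N+2}}v\,d\nu\Big)^{1/2}\Big(\mathbb E\int v\,\ell^2d\nu\Big)^{1/2}\lesssim H^4\sqrt{\frac{C\kappa\Phi\log N}N}.$$

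(c) We have $0\le(Q^*-Q^{\hat\pi})(x,a)\le U\ell(x)$. After at least one transition, the state–action law of any policy is at most $\kappa\mu$. Hence $W_{n+1}|e|\le\sqrt\kappa\,\|e\|_\mu$ everywhere. Lemma 6 and the second claim of Lemma 5 complete the proof. ∎

### D. Necessity of the Crossing Dimension

In the construction, the greedy policy memorizes which states followed one particular state–action pair. This creates a spurious difference between two states with identical dynamics. The regression can fit that difference only by inflating the values of two rare states.

*Proof of Theorem 2:*

**The MDP.** The states are $o,u,v,y,z,z',w,w'$ and a set $S$ of $10N^2$ further states. Let $q=10^{-7}$. Choose numbers $\omega(s)\in(0,10^{-3})$, $s\in S$, that together with $1$ are linearly independent over $\mathbb Q$.

| State, action | Next state | Reward |
|---|---|---|
| $(o,1)$ | $o$ or $u$, equally likely | $1$ |
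| $(o,2)$ | $y$ with probability $q$, else $v$ | $-1$ |
| $(u,a)$, $(v,a)$ | uniform on $S$ | $0$ if $a=1$, else $-1$ |
| $(s,1)$, $s\in S$ | $z$ | $\omega(s)+r_0$ |
| $(s,2)$, $s\in S$ | $z'$ | $\omega(s)$ |
| $(z,a)$ | $w$ | $r_1$ |
| $(z',a)$ | $w'$ | $0$ |
| $(w,a)$ | $o$ | $r_2$ |
| $(w',a)$ | $o$ | $0$ |
| $(y,a)$ | $o$ | $-1$ if $a=1$, else $0$ |

If $M$ is even, put $j=1$ and $(r_0,r_1,r_2)=(\frac1{16},-\frac14,0)$. If $M$ is odd, put $j=2$ and $(r_0,r_1,r_2)=(0,\frac14,-1)$. In both cases $j\equiv M-1\pmod 2$, and
$$\sum_{i<\min(m,3)}\gamma^ir_i=\tfrac1{16}\,\mathbb I\{m=j\}.\tag{11}$$

The behaviour policy is uniform outside $S$ and takes action 1 with probability $q$ on $S$. Merging $S$ into one state gives a fixed irreducible aperiodic chain on nine states, and each entry into $S$ is independent and uniform. So $C$, $1/\pi_0$ and $\tau$ are bounded by absolute constants.

Let $n(x,a)$ count the visits to $(x,a)$ in the data. Call the trajectory *good* if the following hold:

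- No state of $S$ occurs twice among $X_1,\dots,X_{N+1}$.
- Every state–action pair of the merged chain occurs, and so does the transition from $o$ to $u$.
- $n(z,1)+n(y,1)\le10^{-6}n_*$, where $n_*=\min\{n(u,1),n(v,1)\}$.

The first condition fails with probability at most $1/10$. Also $\nu(z)+\nu(y)\le5q\min\{\nu(u),\nu(v)\}$. By the ergodic theorem for the merged chain, the trajectory is good with probability at least $1/2$ once $N\ge N_0$.

For a good trajectory, let $S_1$ be the set of observed successors of $(u,1)$. Consider policies that take action 1 at $o,u,z,z',w,w'$. Call such a policy *flat* if it takes action 1 on all of $S$, and *aligned* if within $S$ it takes action 1 exactly on $S_1$.

**The function set.** Below we choose a finite set $\Gamma\subset[-1,1]$, signs $\psi_c(s)\in\{\pm1\}$ and a number $0<\eta\le1/2000$. The set $\mathcal F$ consists of all $f$ with $|f|\le2$ such that

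- $f(u)-f(v)\le1/200$ or $f(z)=f(y)=2$; and
- on $S$, $f=\omega+c+\eta\,\mathrm{sgn}(f(o))\,\psi_c$ for some *level* $c\in\Gamma$, where $\mathrm{sgn}(0)=1$.

**The ideal run.** First run TBAVI on a good trajectory, for a flat or aligned policy, with $\eta=0$ and all levels in $[-1,1]$ allowed. The fit on $S$ is then exact: $Q^m(s,a)=\omega(s)+c_m(a)$ for $m\ge1$. Put $g_m=c_m(1)-c_m(2)$ and $g_0=0$.

Outside $S$, the unconstrained fit is the vector of mean targets, which lie in $[-\frac32,\frac32]$. At step $m+1$, consider the mean target at $u$ minus that at $v$. Up to an error of $1/2000$, it is $g_m/4$ for action 1 under an aligned policy, and $0$ in all other cases. So the unconstrained fit is feasible, and is the unique minimizer, unless the action is 1, the policy is aligned and $g_m\ne0$.

In that case, suppose $g_m\ge1/16$. The difference then exceeds $1/200$ by at least $1/100$. Enforcing $f(u)-f(v)\le1/200$ adds at least $5\cdot10^{-5}n_*$ to the loss. Setting $f(z)=f(y)=2$ instead adds at most $(7/2)^2\,10^{-6}n_*$, which is less. The unique minimizer therefore makes the second change. We call such an iterate *inflated*.

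If $Q^{m-1}$ is not inflated, then $g_m$ equals the sum in (11). If it is inflated, then
$$g_m=r_0+\tfrac14\big(2-Q^{m-1}(z',1)\big)\ge\tfrac38.$$
By induction, under an aligned policy $g_m\ge1/16$ for $m=j,j+2,\dots$, and $g_m=0$ for all other $m$. Hence $g_M=0$ and $Q^M$ is inflated. Under a flat policy no iterate is inflated, and again $g_M=0$.

The common final level $c_M$ encodes $S_1$. By induction, each level and each value $Q^m(x,1)$ with $x\in\{o,u,z,z',w,w'\}$ is a rational number plus a nonnegative rational combination of $\{\omega(s):s\in S_1\}$. All these $\omega(s)$ have positive coefficients in $Q^m(u,1)$ for $m\ge2$, and hence in $Q^m(o,1)$ for $m\ge3$. Since $c_M=\gamma^3Q^{M-3}(o,1)$ and $M\ge6$, the expansion of $c_M$ involves exactly the $\omega(s)$ with $s\in S_1$.

**Choice of the parameters.** Let $\Gamma$ consist of a finite rational $\epsilon'/2$-net of $[-1,1]$, together with all levels of the ideal runs for all good trajectories and all flat or aligned policies. This set is finite and nonrandom.

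Put $\psi_c(s)=1$ if $\omega(s)$ occurs in the unique rational expansion of $c$, and $\psi_c(s)=-1$ otherwise. Choose $\eta\le\min\{1/2000,\epsilon'/2\}$ so small that distinct levels are at least $4\eta$ apart and $2N\eta^2/q<1/4$.

**The actual run.** Fix a flat or aligned policy. We show by induction that the actual iterates have the same levels as the ideal ones, are inflated at the same steps, and are within $\eta$ of them.

If this holds at one step, the next targets are within $\eta/4$ of the ideal targets. On $S$, for either sign, the ideal level leaves residuals of at most $5\eta/4$, and every other level leaves residuals of at least $11\eta/4$. So the ideal level is chosen, and the loss on $S$ is at most $2N\eta^2$.

The mean target at $o$ is at least $1/2$ for action 1 and at most $-1/2$ for action 2. Giving $f(o)$ the opposite sign costs at least $1/4$. So the sign is $+$ for action 1 and $-$ for action 2.

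Outside $S$ the earlier comparison is unchanged, because $\gamma(10^{-3}+2\eta)\le1/2000$. This completes the induction. The weights of [1] are constant outside $S$, and for each action they are constant and at most $1/q$ on $S$. They affect none of these comparisons.

It follows that $Q^M(s,1)-Q^M(s,2)=2\eta\psi_{c_M}(s)$, which is positive exactly on $S_1$. Action 1 is strictly preferred at $o$ and $u$, and it is preferred or tied at $z,z',w,w'$. So the next policy is aligned.

Since $\pi_1$ is flat, every $\pi_k$ with $k\ge2$ is aligned. For $K\ge2$ we get $Q_K(y,1)=2>Q_K(y,2)$. The returned policy thus loses at least $1$ at $y$, and $(Q^*-Q^{\hat\pi})(o,2)\ge q/4$.

**Capacity and invariance.** On $S$, the functions of either sign are totally ordered by their level. They produce at most $2(n+1)$ patterns on $n$ point–threshold pairs, so at most three such pairs are shattered. With the other eight states, the pseudo-dimension is at most $11$.

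Within $S$, each set $\{f\ge f'\}$ or its complement has at most $N$ elements. So the crossing dimension is at most $(2N+1)+8$.

Finally, each $(T^\pi Q)(\cdot,a)$ is bounded by $3/2$ and takes equal values at $u$ and $v$. On $S$ it equals $\omega$ plus a constant in $[-1,1]$. It is therefore within $\epsilon'/2+\eta\le\epsilon'$ of $\mathcal F$. ∎

## V. Discussion

### A. Smoothness Conditions

The condition $C<\infty$ excludes most deterministic systems on continuous spaces. Each of our two improvements has a version that does not need it.

For a distribution $\rho$ on $\mathcal X\times\mathcal A$, let $c(m)$ be the smallest constant such that, under any policy, the state after $m$ transitions from $\rho$ has law at most $c(m)\nu$. Following [1], put
$$C_3=H^{-3}\sum_{m\ge1}\binom{m+1}2\gamma^{m-1}c(m).$$

*Proposition 8:* In the setting of Theorem 1, allow $C=\infty$, let $X_0\sim\nu$, and redefine $\Lambda=\log(LKN/\delta)$.

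(i) Let $\mathcal F$ be finite and $\lambda=0$. Then (a) holds with $\kappa=\bar C/\pi_0$ and $D=L\log|\mathcal F|+\Lambda$, and with $\sqrt C\epsilon_{\mathcal F}$ replaced by the invariance error $\epsilon_\infty$ in supremum norm.

(ii) Let $\lambda=B/N$ and $D=Ld\Lambda$. Suppose that the β-mixing coefficients of $(Z_t)$ satisfy $(N+1)\beta_s\le\delta$ for some $1\le s\le N$. Then, with probability at least $1-2\delta$,
$$\|Q^*-Q^{\hat\pi}\|_{L^2(\rho)}\lesssim H^3\sqrt{C_3/\pi_0}\,\big(\sqrt s\,\epsilon_N+\epsilon_{\mathcal F}\big).$$

*Proof:* (i) Let each step be its own surrogate, and choose $h$ closest in supremum norm. Then (6) gives (4) with $\Phi=B^2D+N\epsilon_\infty^2$. The rest of the proof of (a) uses only $\bar C$.

(ii) The total variation distances of the residue classes modulo $s$ from independent samples sum to at most $\delta$ [5]. Apply Lemma 3 with $n=N+1$, and (7), to each class, using $C=1$, $\bar p=1$ and failure probability $\delta'/s$. Then add the results.

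The dithering argument and the martingale bound are unchanged. So the first part of (2), as well as (6) and (7), holds with $sD$ in place of $D$, and $\int\Delta\,d\nu\lesssim BD/N$. Since $\mu P=\nu$, both $\|T^\pi Q-T^{\tilde\pi}\tilde Q\|_\mu$ and $\|e-\tilde e\|_\mu$ are $O(\epsilon_N)$. Hence $\|b\|_\mu\lesssim\epsilon_{\mathcal F}+\epsilon_N$ and $\|e\|_\mu\lesssim\epsilon_{\mathcal F}+\sqrt s\,\epsilon_N$.

Finally, $Q^*-Q^{\hat\pi}=\gamma P\ell$ and $\|PW_n|e|\|_{L^2(\rho)}\le\sqrt{c(n+1)/\pi_0}\,\|e\|_\mu$. Apply Lemma 6 and the Cauchy–Schwarz inequality. ∎

Part (i) requires neither noise nor ergodicity. Part (ii) removes the crossing dimension from the second claim of [1, Theorem 1]. We do not treat the version of that claim based on $K(\rho)$ and $K_\gamma(\rho)$.

### B. Invariance and Horizon

Under mixing, sample splitting can replace dithering. This needs invariance only over $\Pi_0$.

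*Proposition 9:* Assume the conditions of Theorem 1(c), with $\lambda=0$ but no bound on $d_\times$. Form $\mathcal G\subset\mathcal F$ by keeping one function for each pattern $(\lfloor Nf(X_t)/B\rfloor)_{t\le N}$. Run the algorithm with $\mathcal G$ on the transitions $N+2,\dots,2N+1$. With probability at least $1-2\delta$, the bound in (c) holds with $D=L^2d\Lambda^2$.

*Proof:* By Sauer's lemma, $\log|\mathcal G|\lesssim d\log N$. The crossing dimension of $\mathcal G$ is at most $2\log_2|\mathcal G|$.

If $g\in\mathcal G$ represents $f$, then Lemma 3 gives $\sum_{t\le N}(\tilde f-\tilde g)^2(X_t)\lesssim B^2d\Lambda$. Apply (7) and (8) to the squared differences of elements of $\tilde{\mathcal F}$. This yields $\|f-g\|_{L^2(\nu)}^2\lesssim B^2Ld\Lambda/N$ for all $f$. Hence $\epsilon_{\mathcal G}\le\epsilon_{\mathcal F}+O(B\sqrt{L^2d\Lambda/N})$.

Condition on the trajectory up to $X_{N+1}$ and apply Theorem 1(c) to $\mathcal G$. ∎

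The factor $H^3$ comes from the two nested loops, as it does in [1]. A single loop with the non-stationary output of [11] does better. Start from any $Q_0\in\mathcal F^L$, and fit $Q_k$ to the targets $R_t+\gamma\max_aQ_{k-1}(X_{t+1},a)$. Let $\hat\pi$ act greedily for $Q_K,Q_{K-1},\dots,Q_0$ in turn, and arbitrarily afterwards.

*Proposition 10:* For this variant, take $D=Ld\Lambda$ and define $\epsilon_{\mathcal F}$ over $\Pi_0$. Then Theorem 1(c) holds with $H$ in place of $H^3$, and Theorem 1(a) holds with the bound
$$H\sqrt\kappa\,\big(\epsilon_N+\sqrt C\epsilon_{\mathcal F}\big)+H^3\kappa BD/N.$$
This bound also holds under the conditions and substitutions of Proposition 8(i).

*Proof:* We may assume $\kappa D\le N$. In Lemma 4 take $\tilde\pi=\mathrm{greedy}(\tilde Q)$. The inequality $|\max_aQ-\max_a\tilde Q|\le\max_a|Q-\tilde Q|$ gives (2). So Lemma 5 and (10) apply to the errors $e_k$ of the successive fits.

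Let $V_k=\max_aQ_k$, and let $v_k$ be the value of the output policy from its stage $Q_k$ onwards. Both $h_k=|V_k-V^*|$ and $h_k=|V_k-v_k|$ satisfy $h_k\le W_0|e_k|+\gamma Uh_{k-1}$. Hence
$$\ell\le2\sum_{n<K}\gamma^nW_n|e_{K-n}|+4B\gamma^K.$$
Use this in place of Lemma 6. ∎

For an invariant set and $\epsilon\le B/H$, the sample size is $O(\kappa DH^2B^2/\epsilon^2)$, with no mixing assumption. This is the rate known for independent samples [19]. Under concentrability, its dependence on $H$ is optimal for such samples [12].

### C. Lower Bounds

*Proposition 11:* Let $\gamma=1/2$, $R_{\max}=1$, $C\ge4$, $\tau\ge6$, $\pi_0\le1/L$ and $\epsilon\le1/64$. Let $d$ be at least a large absolute multiple of $\log L$. Suppose an algorithm returns a deterministic policy with $\|Q^*-Q^{\hat\pi}\|_\infty\le\epsilon$, with probability at least $4/5$, on every stationary instance that obeys these parameter bounds and has $\epsilon_{\mathcal F}=0$. Then
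$$N\gtrsim\frac{CLd}{\pi_0\epsilon^2}+C\tau.$$

*Proof:* For the first term, take two states $o,g$ and disjoint sets $S_2,\dots,S_L$ of size $d'$, with union $S$. From $g$ the next state is uniform on $S$. From any other state it is $g$ with probability $1/(C-1)$, and $o$ otherwise. Then $\nu(S)=1/C$ and the smoothness constant is $C$. Every state leads to $o$ in two steps with probability at least $4/9$, so the mixing time is at most $6$.

Each action $a\ge2$ has behaviour probability $\pi_0$. At $s\in S_a$, action $a$ gives a reward in $\{\pm1\}$ with mean $32\epsilon\sigma_s$, for an unknown sign $\sigma_s$. All other rewards vanish. Let $\mathcal F$ consist of the functions bounded by $B=2$ that are constant outside $S_a\cup\{g\}$ for some $a$. This set is invariant for all policies. By Sauer's lemma its pseudo-dimension is $O(d'+\log L)$, so we may take $d'\gtrsim d$.

Flipping one sign changes the law of the data by a Kullback–Leibler divergence of $O(N\pi_0\epsilon^2/(CLd))$. If this is a small enough constant, Pinsker's inequality shows that, for uniformly random signs, the policy errs at each $s$ with probability at least $3/8$. For some sign vector it then errs on at least $1/8$ of $S$ with probability more than $1/4$. On that event $(Q^*-Q^{\hat\pi})(g,1)\ge2\epsilon$.

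For the second term, take $n=\lfloor C\rfloor$ states. The state is resampled uniformly with probability $2/\tau$ and otherwise stays put. The only nonzero reward is $1$, earned at state 1 by an unknown action in $\{1,2\}$. The bounded functions that are constant outside state 1 form an invariant set.

If $N+1\le n\tau/8$, the trajectory misses state 1 with probability at least $1/2$. In one of the two instances, the policy therefore errs there with probability at least $1/4$. Its action-value loss is then at least $\gamma(1-2/\tau)\ge1/3$. ∎

So both terms in the sample size of Theorem 1(c) are necessary. The second construction also shows why a uniform guarantee cannot be free of mixing.

### D. Related Work

The closest works are [1] and its companion [2], both of which assume exponential mixing and a finite crossing dimension. Later analyses of policy iteration avoid the crossing dimension by drawing fresh samples in every iteration [13], [17]. We know of no earlier proof that it is necessary.

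Li et al. [18] perturb rewards in tabular MDPs to separate near-ties and decouple the greedy policy from the data. Dithering applies that idea to function approximation. That regression can amplify errors at rarely sampled states is classical [20]. In Theorem 2 this happens although the invariance error is arbitrarily small.

The sharp bounds of [19] and [12] assume independent samples and finite function sets, and recent single-trajectory bounds for fitted Q-iteration still assume β-mixing [16]. Lazaric, Ghavamzadeh and Munos [13] bound errors at the visited states without mixing, for on-policy linear evaluation. Theorem 1(a) uses their criterion for off-policy control with a general function set.

Ziemann and Tu [14] confine the effect of mixing in regression to a burn-in, under a hypercontractivity condition that we do not need. Haußmann, Çelikok and Kandemir [15] analyse fitted Q-iteration without mixing, with a martingale regression argument similar to the one behind (6). They use fresh batches, supremum-norm covers and a density floor on the data. For a single trajectory they obtain this floor from a minorization of the dynamics. Lemma 7 derives the required coverage from invariance of $\nu$ and concentrability alone.

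Bounding exponential moments of non-reversible processes by a Dirichlet form is due to Wu [8]. Fan, Jiang and Sun [9] use the numerical radius in discrete time. Huang and Li [10] point out that the power inequality requires complex scalars, and in Lemma 7 positivity of the operator gives the reduction to real functions. The idea that a slowly mixing chain still equilibrates locally also underlies [21].

## VI. Conclusions

Fitted policy iteration with an exact greedy step needs a bound on the crossing dimension, and a random offset of size $B/N$ removes this need. Mixing is needed only to reach parts of the state space far from the trajectory, and under bounded transition densities its cost is additive.

We have not shown that the powers of $H$ in Theorem 1 are optimal. It also remains open whether the extra factor $H\sqrt C$ in part (b), and the factor $\sqrt C$ on the invariance error in parts (a) and (b), are necessary.
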